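# Stability vs Nonlinearity in Scalar Ensemble Kalman Filters: Matching Error Bounds and an Outlier Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghvaei, Mehta and Georgiou described a family of ensemble Kalman filters (EnKF) that are exact for linear Gaussian models and differ in the noise they inject. The noise sets a stability rate $\gamma$, and less noise gives a smaller sampling error. We determine how far $\gamma$ can be lowered when the model is slightly nonlinear. The signal is scalar and linearly observed. Its drift is a stable linear function plus $\epsilon b$, where $b$ is any nonconstant bounded function with bounded continuous derivative. The injected variance is a polynomial in the ensemble variance, of degree at most two and with nonnegative coefficients.

For $N$ particles and small $\epsilon$ and $\gamma/N$, the long-run average Wasserstein error is bounded above and below by multiples of $\epsilon/(\epsilon+\gamma)$, up to terms of order $\epsilon+\sqrt{(1+\gamma)/N}$. When $\epsilon\to0$, $N\to\infty$ and $\gamma/\epsilon\to T\in(0,\infty)$, the standardized ensemble converges, in long-run average, to the non-Gaussian minimizer of a free energy at temperature $T$. For nonincreasing $b$ there is a threshold $T_c>0$: a vanishing fraction of the particles carries a positive share of the variance exactly when $T<T_c$. If $\epsilon\to0$ before $N\to\infty$, a single particle carries this share.

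## 1. Introduction

Consider a linear system whose drift is slightly perturbed:
$$
\begin{aligned}
dX_t&=(AX_t+\epsilon b(X_t))\,dt+\sigma_B\,dB_t,\qquad X_0\sim\mathcal N(m_*,\Sigma_*),\\
dZ_t&=HX_t\,dt+dW_t .
\end{aligned}\tag{1}
$$
Here $\epsilon>0$ and $\Sigma_*>0$, and $X_0$ and the standard Brownian motions $B,W$ are independent. The object to be approximated is the posterior $\pi_t$, the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s;\,s\le t)$.

An EnKF approximates $\pi_t$ by the empirical distribution of $N$ interacting particles. For $\epsilon=0$, Taghvaei, Mehta and Georgiou (2020), hereafter TMG, compare a family of such filters that are all exact in the mean-field limit. Each has a stability rate $\gamma\ge0$ at which it forgets a non-Gaussian initial condition. Their steady-state bound on the mean-squared error of the variance is proportional to the injected noise divided by $N$. The filter derived from optimal transportation injects no noise and has $\gamma=0$.

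In the linear model, every $\gamma>0$ therefore gives a stable filter, and the steady-state bound improves as $\gamma$ decreases. TMG close by asking how to obtain stability in nonlinear models. We study the quantitative form of this question near a linear model: how much stability does a nonlinearity of size $\epsilon$ require?

**Table 1.** Long-run error for small $\epsilon$ and large $N$, under Assumptions I and II. The notation is defined in Sections 2–4.

| Filter | Injected variance $r_t^2$ | Rate $\gamma$ | Long-run $\mathcal W_1$ error |
|---|---|---|---|
| Perturbed observation (P-EnKF) | $\Sigma_B+H^2(\Sigma^{(N)}_t)^2$ | $\lambda_0$ | $O(\epsilon+N^{-1/2})$ |
| Square-root (S-EnKF) | $\Sigma_B$ | $(\lambda_0-A)/2$ | $O(\epsilon+N^{-1/2})$ |
| Weak noise | e.g. $2T\epsilon\,\Sigma^{(N)}_t$ | $T\epsilon$ | tends to $\sigma_\infty\mathcal W_1(\rho_T,\mathsf g)>0$ |
| Deterministic (D-EnKF) | $0$ | $0$ | at least a positive constant |

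The filters are defined in Section 2. The results, all under Assumptions I and II, are as follows.

(i) Section 3 gives upper and lower bounds on the long-run error with the same leading term $\epsilon/(\epsilon+\gamma)$. A positive stability rate is not enough for accuracy. The rate must be large compared with $\epsilon$.

(ii) Section 4 identifies the limiting shape of the ensemble, and the limiting error, when $\gamma$ is proportional to $\epsilon$.

(iii) Section 5 finds a phase transition for nonincreasing $b$. Below a critical value of $\gamma/\epsilon$, a filter that is stable in the linear model keeps a fixed share of its variance in outliers.

Time-uniform accuracy of the EnKF is well developed for linear models (Del Moral and Tugaut, 2018; Bishop and Del Moral, 2023; Del Moral et al., 2026; Cheng et al., 2026). Hoffmann et al. (2026) prove contraction towards Gaussians for the mean-field P-EnKF in the detectable linear case. For nearly Gaussian or nearly linear models, Carrillo et al. (2023) and Calvello et al. (2024) bound the distance to the true posterior. These are upper bounds for one discrete-time filter on a finite horizon. For nonlinear signals and small observation noise, de Wiljes et al. (2018) show that the D-EnKF tracks the state.

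Outliers in deterministic filters have been documented numerically and in simple models (Lawson and Hansen, 2004; Anderson, 2010; Amezcua et al., 2012), and stochastic filters are reported not to have them. Lei et al. (2010) compare the two kinds of filter over one update. We know of no earlier long-run lower bound, limiting shape or threshold as a function of the injected noise.

**Assumption I:** The state and the observation are scalar, $A<0$, $H\ne0$ and $\sigma_B\neq0$. The function $b\in C^1(\mathbb R)$ is not constant, and $b$ and $b'$ are bounded.

## 2. Construction of the particle system

Put $\Sigma_B=\sigma_B^2$, $\mathrm{Ricc}(S)=2AS+\Sigma_B-H^2S^2$ and $\lambda_0=(A^2+H^2\Sigma_B)^{1/2}$. The steady-state Kalman–Bucy variance, standard deviation and gain are
$$
\Sigma_\infty=\frac{\lambda_0+A}{H^2}=\frac{\Sigma_B}{\lambda_0-A},\qquad \sigma_\infty=\sqrt{\Sigma_\infty},\qquad \mathsf K=\Sigma_\infty H .
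$$
For $N\ge3$ particles, let $\pi_t^{(N)}$ be the empirical distribution and $m^{(N)}_t$ its mean, and let $\Sigma_t^{(N)}=(N-1)^{-1}\sum_i(X^i_t-m_t^{(N)})^2$. As usual in an EnKF, the nonlinear drift is applied to each particle:
$$
\begin{aligned}
dX^i_t={}&Am^{(N)}_t dt+\Sigma^{(N)}_tH\big(dZ_t-Hm^{(N)}_tdt\big)+\epsilon b(X_t^i)\,dt\\
&+G_t\big(X^i_t-m^{(N)}_t\big)dt+r_t\,dB^i_t .
\end{aligned}\tag{2}
$$
The $B^i$ are independent Brownian motions, independent of $(X_0,B,W)$. The two noise terms of TMG have been merged into one, with $r_t\ge0$. The gain $G_t$ is determined by their exactness constraint
$$
2G_t\Sigma^{(N)}_t+r_t^2=\mathrm{Ricc}(\Sigma^{(N)}_t).\tag{3}
$$

**Assumption II:** $r_t^2=\kappa_0+\kappa_1\Sigma^{(N)}_t+\kappa_2(\Sigma^{(N)}_t)^2$ with constants $\kappa_0,\kappa_1,\kappa_2\ge0$. The initial ensemble is independent of $X_0$ and the Brownian motions, and $\mathbb E[\,|m^{(N)}_0|+\Sigma^{(N)}_0+1/\Sigma^{(N)}_0]<\infty$.

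This covers the three filters compared by TMG and interpolations between them, as in Kim et al. (2018). The *stability rate* is
$$
\gamma=\frac{\kappa_0+\kappa_1\Sigma_\infty+\kappa_2\Sigma_\infty^2}{2\Sigma_\infty}.\tag{4}
$$
In the linear mean-field model $G_t\to-\gamma$, so $\gamma$ is the decay rate of the factor $\exp\int_0^tG_s\,ds$ in Proposition 2 of TMG.

The *shape* of the ensemble is
$$
\xi^i_t=\frac{X^i_t-m^{(N)}_t}{(\Sigma_t^{(N)})^{1/2}},\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{\xi^i_t}.\tag{5}
$$
We write $\mu(f)=\int f\,d\mu$ and $\mathsf g=\mathcal N(0,1)$.

## 3. Error analysis

For a nonnegative process $Y$, define the long-run average
$$
\langle Y_t\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[Y_s]\,ds .
$$
The upper bound is stated in the Wasserstein distance $\mathcal W_1$. The lower bound is stated in the weaker distance
$$
d_1(\pi,\pi')=\sup_{\mathrm{Lip}(f)\le1}\mathbb E|\pi(f)-\pi'(f)|,
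$$
where $f$ is deterministic. This is at most $\mathbb E\mathcal W_1(\pi,\pi')$, and at most the square root of the metric $d$ of TMG.

**Proposition 1.** *Under Assumptions I and II there are $c,C,\delta_0>0$, depending only on $A,H,\sigma_B,b$, with the following property. If $\delta:=\epsilon+\sqrt{\gamma/N}\le\delta_0$, then (2) has a unique global solution, and:*

*(i) The mean and the variance are accurate:*
$$
\big\langle|m^{(N)}_t-\pi_t(x)|+|\Sigma^{(N)}_t-\mathrm{Var}(\pi_t)|\big\rangle\le C\delta .
$$

*(ii) The distribution satisfies the upper bound*
$$
\big\langle\mathcal W_1(\pi^{(N)}_t,\pi_t)\big\rangle\le C\,\frac{\epsilon}{\epsilon+\gamma}+C\big(\delta+N^{-1/2}\big).
$$

*(iii) It also satisfies the lower bound*
$$
\liminf_{t\to\infty}\frac1t\int_0^td_1(\pi^{(N)}_s,\pi_s)\,ds\ \ge\ c\,\frac{\epsilon}{\epsilon+\gamma}-C\big(\delta+N^{-1}\big).
$$

The proof is in Appendix B. There are three consequences.

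(a) If $\epsilon+\gamma+N^{-1}$ is small and $N\ge(1+\gamma/\epsilon)^2$, the error has exact order $\epsilon/(\epsilon+\gamma)$. This holds for every perturbation $b$ allowed by Assumption I.

(b) Suppose $\epsilon\to0$, $N\to\infty$ and $\gamma/N\to0$. Then the long-run error vanishes if and only if $\gamma/\epsilon\to\infty$. By part (i), a failure does not show in the first two moments.

(c) In the linear model, the D-EnKF has Monte Carlo accuracy when started from independent Gaussian samples (Taghvaei and Mehta, 2019). This does not survive any perturbation allowed by Assumption I. For all small $\epsilon>0$ and all large $N$, its long-run error is at least $c/2$, for every initialization allowed by Assumption II.

## 4. Steady-state shape of the ensemble

In the linear model, the Kalman mean has stationary law $\mathcal N(0,\nu^2)$ with $\nu^2=\mathsf K^2/(2|A|)$. When $\gamma$ is of order $\epsilon$, the shape moves slowly compared with the mean. It is then driven by the averaged perturbation
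$$
v(x)=\frac1{\sigma_\infty}\int b(\nu\zeta+\sigma_\infty x)\,\mathsf g(d\zeta),\qquad V(x)=\int_0^xv(x')\,dx' .\tag{6}
$$
The function $v$ is smooth, bounded and Lipschitz. It is not constant, because Gaussian convolution is injective on bounded continuous functions. Being bounded, it is therefore *not affine*.

Let $\mathcal K$ be the set of probability measures on $\mathbb R$ with $\mu(x)=0$ and $\mu(x^2)\le1$. It contains $\mu_t$ and is compact for $\mathcal W_1$. For densities $\rho\in\mathcal K$ and $T>0$, define
$$
\mathcal F_T(\rho)=T\int\rho\log\rho\,dx-\int V\rho\,dx .\tag{7}
$$

**Proposition 2.** *Let Assumptions I and II hold, and let $T\in(0,\infty)$.*

*(i) $\mathcal F_T$ has a unique minimizer $\rho_T$ in $\mathcal K$, and it is not Gaussian. It is the only density in $\mathcal K$ of the form*
$$
\rho(x)\propto\exp\Big(\frac{V(x)-\alpha x-kx^2/2}{T}\Big),\qquad k\ge0,\quad k\,(1-\rho(x^2))=0 .\tag{8}
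$$
*Denote its coefficient $k$ by $k_T$.*

*(ii) Along any sequence of filters with $\epsilon\to0$, $N\to\infty$ and $\gamma/\epsilon\to T$,*
$$
\big\langle\mathcal W_1(\mu_t,\rho_T)\big\rangle\to0,\qquad
\big\langle\,|\mathcal W_1(\pi^{(N)}_t,\pi_t)-\sigma_\infty\mathcal W_1(\rho_T,\mathsf g)|\,\big\rangle\to0 .
$$

*(iii) Along the same sequence,*
$$
\limsup_{t\to\infty}\Big|\frac1{\epsilon t}\,\mathbb E\int_0^tG_s\,ds+k_T\Big|\to0 .
$$

The proof is in Appendix C. No relation between $N$ and $\epsilon$ is required, and the limit does not depend on the initial ensembles.

Part (iii) shows how the nonlinearity changes the stability factor $\exp\int_0^t G_s\,ds$. To leading order, its mean exponential decay rate is $\epsilon k_T$ in place of $\epsilon T$. By (8), if $\rho_T$ has variance less than one, then $k_T=0$. The next section shows that this occurs.

## 5. Threshold for outliers

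**Assumption III:** $b$ is nonincreasing. An example is $b(x)=-\tanh x$.

Let $\xi_t^{[1]}\ge\xi_t^{[2]}$ be the two largest of the numbers $|\xi^i_t|$.

**Proposition 3.** *Let Assumptions I–III hold.*

*(i) For each $T>0$ there is exactly one density $q_T\propto\exp((V(x)-\alpha x)/T)$ with mean zero. Its variance increases continuously and strictly from $0$ to $\infty$ with $T$. Define $T_c$ and $\theta(T)$ by*
$$
q_{T_c}(x^2)=1,\qquad \theta(T)=\max\{0,\,1-q_T(x^2)\}.
$$
*For $T\le T_c$, $\rho_T=q_T$ and $k_T=0$. For $T>T_c$, $\rho_T(x^2)=1$ and $k_T>0$.*

*(ii) Along any sequence as in Proposition 2(ii),*
$$
\lim_{R\to\infty}\ \limsup\ \Big\langle\,\Big|\frac1N\sum_i(\xi^i_t)^2\,1_{\{|\xi^i_t|>R\}}-\theta(T)\Big|\,\Big\rangle=0 .
$$

*(iii) For $\gamma=T\epsilon$,*
$$
\lim_{N\to\infty}\ \limsup_{\epsilon\to0}\ \Big\langle\,\Big|\frac{(\xi^{[1]}_t)^2}N-\theta(T)\Big|+\frac{(\xi^{[2]}_t)^2}N\Big\rangle=0 .
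$$

The proof is in Appendix D. At most a fraction $R^{-2}$ of the particles has $|\xi_t^i|>R$. Part (ii) thus says that a vanishing fraction of the ensemble holds the share $\theta(T)$ of its variance. This share is positive exactly when $T<T_c$, and it tends to one as $T\to0$.

In the limit of part (iii) with $T<T_c$, one particle lies about $\sqrt{\theta(T)N}$ standard deviations from the mean, for all but a vanishing fraction of the time. The others have variance $(1-\theta(T))\Sigma_\infty$, although the posterior variance is close to $\Sigma_\infty$.

**Remark 1.** The single-particle statement is proved only for the order of limits shown. The condition $A<0$ is needed for the average (6). The vector-valued case is not treated here. In that case the averaged field need not be a gradient, so (7) has no direct analogue.

## 6. Conclusion

For the scalar, nearly linear models of Assumption I, the injected noise of an exact EnKF cannot be reduced indefinitely. Accuracy of the distribution requires $\gamma\gg\epsilon$, and this suffices when $\epsilon$ and $(1+\gamma)/N$ are small. At $\gamma=T\epsilon$, the limiting shape and error are given by a convex variational problem. For nonincreasing perturbations, outliers appear below a strictly positive value of $T$.

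## Appendix A. Preliminary estimates

We drop the superscript $(N)$ from $m_t$ and $\Sigma_t$, and put
$$
n=N-1,\qquad L=\|b'\|_\infty,\qquad \eta=\epsilon+\gamma,\qquad \gamma_t=\frac{r_t^2}{2\Sigma_t}.
$$
We take $\delta_0\le1$. Scalar functions act on vectors coordinatewise.

The following consequence of localization and Fatou's lemma is used repeatedly. Suppose $F\ge0$ is an Itô process with $\mathbb EF_0<\infty$ and drift at most $U'_t-U_t$, where $U,U'\ge0$. Then
$$
\mathbb EF_t+\mathbb E\int_0^tU_s\,ds\le\mathbb EF_0+\mathbb E\int_0^tU'_s\,ds,\qquad\text{hence}\quad\langle U_t\rangle\le\langle U_t'\rangle.\tag{A.1}
$$

Let $I_t=Z_t-H\int_0^t\pi_s(x)\,ds$ be the innovation process. Let $\mathcal G_t$ be generated by $\mathcal Z_t$, the initial ensemble and $\mathbf B=(B^i)_i$ up to time $t$. Then $(I,\mathbf B)$ is a $\mathcal G_t$-Brownian motion. Define the Ornstein–Uhlenbeck process
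$$
dy_t=Ay_t\,dt+\mathsf K\,dI_t,\qquad y_0=0,
$$
whose invariant law is $\mathcal N(0,\nu^2)$.

The first lemma combines the integration by parts of Bismut (1981) with Stein's method. For related time-uniform perturbation bounds in discrete time, see Del Moral and Gerber (2026).

**Lemma 1.** *For $\epsilon\le1$,*
$$
\limsup_{t\to\infty}\mathbb E\,\mathcal W_1(\pi_t,\mathcal N(y_t,\Sigma_\infty))^2\le C\epsilon^2,\qquad
\limsup_{t\to\infty}\mathbb E|\mathrm{Var}(\pi_t)-\Sigma_\infty|\le C\epsilon .
$$

*Proof.* Fix $t$ and put $h_s=e^{-\lambda_0(t-s)}$. For real $\iota$, the pair $(X+\iota h,Z)$ solves (1) on $[0,t]$ with $dB_s$ and $dW_s$ replaced by
$$
dB_s+\sigma_B^{-1}\big[\iota(\lambda_0-A)h_s+\epsilon b(X_s)-\epsilon b(X_s+\iota h_s)\big]ds,\qquad dW_s-\iota Hh_s\,ds .
$$
The added drifts are bounded by $C|\iota|$. Let $D^\iota$ be the Girsanov density that removes them, multiplied by the Gaussian likelihood ratio that removes the shift of $X_0$. For $f\in C^1_c$ and bounded $\mathcal Z_t$-measurable $\Phi$,
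$$
\mathbb E[f(X_t+\iota)\Phi D^\iota]=\mathbb E[f(X_t)\Phi].
$$
The map $\iota\mapsto D^\iota$ is differentiable in $L^2$ at $0$. Differentiation gives $\mathbb E[f'(X_t)\Phi]=\mathbb E[f(X_t)\Phi S_t]$, where
$$
S_t=h_0\frac{X_0-m_*}{\Sigma_*}+\int_0^th_s\Big[\frac{\lambda_0-A-\epsilon b'(X_s)}{\sigma_B}\,dB_s-H\,dW_s\Big].
$$

Let $d\hat m=A\hat m\,dt+\mathsf K(dZ-H\hat m\,dt)$ with $\hat m_0=0$. Since $A-\mathsf KH=-\lambda_0$,
$$
X_t-\hat m_t=h_0X_0+\int_0^th_s\,[\epsilon b(X_s)\,ds+\sigma_B\,dB_s-\mathsf K\,dW_s].
$$
Put $R_t=\Sigma_\infty S_t-(X_t-\hat m_t)$. Because $\Sigma_\infty(\lambda_0-A)=\Sigma_B$, every term of $R_t$ carries a factor $h_0$ or $\epsilon$. Hence $\limsup_t\mathbb ER_t^2\le C\epsilon^2$. Moreover,
$$
\pi_t\big(\Sigma_\infty f'-(x-\hat m_t)f\big)=\mathbb E[f(X_t)R_t\mid\mathcal Z_t].\tag{A.2}
$$
Take a regular conditional law of $(X_t,R_t)$. By separability and truncation, (A.2) holds almost surely for all $f\in C^1$ with bounded derivative simultaneously.

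For each 1-Lipschitz $\phi$, the Stein equation
$$
\Sigma_\infty f'-(x-\hat m_t)f=\phi-\mathcal N(\hat m_t,\Sigma_\infty)(\phi)
$$
has such a solution with $\|f\|_\infty\le2$ (Chen et al., 2011, Lemma 2.4). Therefore
$$
\mathcal W_1(\pi_t,\mathcal N(\hat m_t,\Sigma_\infty))\le2\,\mathbb E[|R_t|\mid\mathcal Z_t].
$$
Taking $f=1$ and $f=x-\hat m_t$ in (A.2) gives $\limsup_t\mathbb E|\pi_t(x)-\hat m_t|^2\le C\epsilon^2$ and the variance bound. Finally,
$$
\tfrac d{dt}(\hat m-y)=A(\hat m-y)+\mathsf KH(\pi_t(x)-\hat m),
$$
so $\limsup_t\mathbb E|\hat m_t-y_t|^2\le C\epsilon^2$. ∎

We now separate moments from shape, a device also used by Burger et al. (2025). Let $\mathsf P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum. The vector $\xi_t$ lies on the sphere
$$
\mathbb S=\Big\{\xi\in\mathbb R^N:\sum_i\xi^i=0,\ |\xi|^2=n\Big\},
$$
whose tangent projection at $\xi_t$ is $\Pi_t=\mathsf P-\xi_t\xi_t^\top/n$. Put $\mathbf a_t=\Sigma_t^{-1/2}\,\mathsf P\,(b(X_t^i))_i$. Subtracting $b(m_t)$ from each coordinate shows that $|\mathbf a_t|\le L\sqrt n$.

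The vector $Y=\sqrt{\Sigma}\,\xi$ satisfies $dY=(GY+\epsilon\sqrt\Sigma\,\mathbf a)\,dt+r\,\mathsf P\,d\mathbf B$. Itô's formula and (3) give
$$
d\Sigma_t=\Big[\mathrm{Ricc}(\Sigma_t)+\frac{2\epsilon}n\Sigma_t\,\xi_t\cdot\mathbf a_t\Big]dt+\frac2n\sqrt{2\gamma_t}\,\Sigma_t\,\xi_t\cdot d\mathbf B_t,\tag{A.3}
$$
$$
d\xi_t=\Big[\epsilon\,\Pi_t\mathbf a_t-\frac{n-1}n\gamma_t\,\xi_t\Big]dt+\sqrt{2\gamma_t}\,\Pi_t\,d\mathbf B_t .\tag{A.4}
$$
Put $u_t=\Sigma_t/\Sigma_\infty$, $\chi_t=|u_t-1/u_t|$ and $z_t=m_t-y_t$. Then $|u_t-1|\le\chi_t$ and $|1/u_t-1|\le\chi_t$. Assumption II gives $|\gamma_t-\gamma|\le\gamma\chi_t$.

**Lemma 2.** *For $\delta\le\delta_0$, the solution of (2) is global, $\langle\chi_t^2\rangle\le C\delta^2$ and $\langle|z_t|\rangle\le C\delta$.*

*Proof.* The coefficients are locally Lipschitz on $\{\Sigma>0\}$. We have
$$
\mathrm{Ricc}(\Sigma)/\Sigma_\infty=-(u-1)\big[(\lambda_0+A)u+\lambda_0-A\big].
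$$
By (A.3), for small $\delta_0$ the drift of $u+1/u$ is at most
$$
-(\lambda_0+A)\chi^2+2\epsilon L\chi+\frac{8\gamma}{n}(1+\chi)^2\le-\tfrac12(\lambda_0+A)\chi^2+C\delta^2 .
$$
Hence $\Sigma$ stays in a compact subset of $(0,\infty)$ on bounded time intervals. The equation for $m$ then has coefficients of linear growth, so there is no explosion. Now (A.1) gives the first bound.

For the mean,
$$
\begin{aligned}
dz={}&\big[(A-\Sigma H^2)z+\Sigma H^2(\pi_t(x)-y)+\epsilon\pi^{(N)}_t(b)\big]dt\\
&+(\Sigma-\Sigma_\infty)H\,dI+\frac rN\sum_idB^i .
\end{aligned}
$$
The function $F(z)=(\delta^2+z^2)^{1/2}$ satisfies $|F'|\le1$, $F''\le1/\delta$ and $zF'\ge\max\{0,|z|-\delta\}$. The drift of $F(z_t)$ is therefore at most
$$
-|A|\,|z|+C\delta+C(1+\chi)|\pi_t(x)-y|+\frac C\delta\Big[\chi^2+\frac\gamma N(1+\chi)^2\Big].
$$
Apply (A.1), the Cauchy–Schwarz inequality and Lemma 1. ∎

Let $\Lambda_t(x)=y_t+\sigma_\infty x$, and write $\#$ for push-forward. Since $\mathcal W_1(\pi^{(N)}_t,\Lambda_{t\#}\mu_t)\le|z_t|+\sigma_\infty\chi_t$, the two lemmas give
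$$
\big\langle\mathcal W_1(\pi^{(N)}_t,\Lambda_{t\#}\mu_t)+\mathcal W_1(\pi_t,\Lambda_{t\#}\mathsf g)\big\rangle\le C\delta.\tag{A.5}
$$
Put $w_y(x)=\sigma_\infty^{-1}b(y+\sigma_\infty x)$, whose average over $y\sim\mathcal N(0,\nu^2)$ is $v(x)$. From
$$
\mathbf a-\mathsf Pw_y(\xi)=(1-\sqrt u)\,\mathbf a+\sigma_\infty^{-1}\mathsf P\big[b(m+\sqrt\Sigma\,\xi)-b(y+\sigma_\infty\xi)\big]
$$
we obtain
$$
N^{-1/2}|\mathbf a_t-\mathsf Pw_{y_t}(\xi_t)|\le C(\chi_t+|z_t|).\tag{A.6}
$$

The next lemma is the block averaging argument of Khasminskii (1968), with constants independent of $N$.

**Lemma 3.** *Let $\Theta:\mathbb S\times\mathbb R\to[-1,1]$ be 1-Lipschitz for the distance $N^{-1/2}|\xi-\xi'|+|y-y'|$. Suppose each $\Theta(\xi,\cdot)$ has mean zero under $\mathcal N(0,\nu^2)$. If $\delta\le\delta_0$ and $\ell=\eta^{-1/2}$, then*
$$
\Big\langle\Big|\frac1\ell\int_t^{t+\ell}\Theta(\xi_s,y_s)\,ds\Big|\Big\rangle\le C\eta^{1/4}.
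$$
*In particular, $\limsup_t|t^{-1}\int_0^t\mathbb E\Theta(\xi_s,y_s)\,ds|\le C\eta^{1/4}$.*

*Proof.* On $\mathbb S$ we have $|\xi_s-\xi_t|^2=2\xi_t\cdot(\xi_t-\xi_s)$. By (A.4), for $t\le s\le t+\ell$,
$$
N^{-1}\mathbb E|\xi_s-\xi_t|^2\le2\,\mathbb E\int_t^{t+\ell}(\epsilon L+\gamma_{s'})\,ds' .
$$
Replacing $\xi_s$ by $\xi_t$ thus costs at most $C\sqrt{\eta\ell}$ in long-run average.

For $t\le s\le s'$, contraction of the Ornstein–Uhlenbeck semigroup gives
$$
|\mathbb E[\Theta(\xi_t,y_{s'})\mid\mathcal G_s]|\le e^{A(s'-s)}(|y_s|+\nu).
$$
Hence $\ell^{-1}\int_t^{t+\ell}\Theta(\xi_t,y_s)\,ds$ has second moment at most $C/\ell$. The total is $C(\sqrt{\eta\ell}+\ell^{-1/2})=2C\eta^{1/4}$. ∎

Finally, for $f\in C_c^\infty$, $\mu\in\mathcal K$ and bounded $w$, define
$$
J_f(\mu,w)=\mu(f'w)-\mu(f')\mu(w)-\mu(xf')\mu(xw).
$$
Then $N^{-1}f'(\xi)\cdot\Pi w(\xi)=J_f(\mu,w)+O(1/N)$, where $\mu$ is the empirical measure of $\xi$. Also $\Pi_{ii}=1-1/N-(\xi^i)^2/n$. Itô's formula, (A.4) and (A.6) give
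$$
d\mu_t(f)=\big[\epsilon J_f(\mu_t,v)+\gamma\mu_t(f''-xf')+\epsilon\,\Theta_f(\xi_t,y_t)+\eta\,e_t\big]dt+dM_t .\tag{A.7}
$$
The last three terms have the following properties, with $C_f$ independent of $N$.

- The remainder satisfies $|e_t|\le C_f(\chi_t+|z_t|+1/N)$, so $\langle|e_t|\rangle\le C_f(\delta+1/N)$.
- $M$ is a martingale with $d[M]_t\le C_f\gamma_tN^{-1}dt$.
- $\Theta_f(\xi,y)=J_f(\mu,w_y-v)$, and $\Theta_f/C_f$ satisfies the hypotheses of Lemma 3. For the factor $\mu(xw)$, Cauchy–Schwarz gives the Lipschitz constant $\|w\|_\infty+\|w'\|_\infty$.

## Appendix B. Proof of Proposition 1

(i) This follows from Lemmas 1 and 2.

(ii) By (A.5), it suffices to bound $\langle\mathcal W_1(\mu_t,\mathsf g)\rangle$. This is at most $2$, which settles the case $\gamma\le\epsilon$.

For $\gamma>\epsilon$, let $d\zeta_t=-\gamma\zeta_t\,dt+\sqrt{2\gamma}\,d\mathbf B_t$, started from an independent standard Gaussian vector. By (A.4), and because $\Pi_t$ has rank $N-2$, the drift of $F=|\xi-\zeta|^2/N$ is at most
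$$
-2\gamma F+2\sqrt F\Big(\epsilon L+\gamma\chi+\frac\gamma n\Big)+2\gamma\chi^2+\frac{4\gamma}N
\le-\gamma F+C\gamma\Big(\frac{\epsilon^2}{\gamma^2}+\chi^2+\frac1N\Big).
$$
Thus $\langle F_t\rangle\le C(\epsilon^2/\gamma^2+\delta^2+1/N)$ by (A.1).

The empirical measure of $\zeta_t$ is within $\sqrt{F_t}$ of $\mu_t$ in $\mathcal W_1$. Its expected distance from $\mathsf g$ is at most $N^{-1/2}\int\sqrt{\Phi(1-\Phi)}\,dx$, where $\Phi$ is the normal distribution function. This proves (ii).

(iii) The functionals $\mathsf g(f')$, $\mathsf g(xf')$ and $\mathsf g(vf')$ on $C_c^\infty$ are linearly independent. Indeed, a linear relation would make $(c_1+c_2x+c_3v)e^{-x^2/2}$ constant, hence zero, and $v$ is not affine. Fix $f\in C^\infty_c$ with
$$
\mathsf g(f')=\mathsf g(xf')=0,\qquad\mathsf g(vf')=1 .
$$
Let $\varphi_1,\dots,\varphi_4$ be $vf'$, $f'$, $xf'$ and $f''-xf'$. We have $\mathsf g(\varphi_4)=0$, and $|\mu(v)|,|\mu(xv)|\le\|v\|_\infty$ on $\mathcal K$. Consequently,
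$$
\epsilon J_f(\mu,v)+\gamma\mu(f''-xf')\ge\epsilon-C\eta\sum_{j=1}^4|(\mu-\mathsf g)(\varphi_j)|.
$$
Take expectations in (A.7) and average over time. The left side contributes nothing in the limit, since $\mu_t(f)$ is bounded. By Lemma 3,
$$
C\liminf_{t\to\infty}\frac1t\int_0^t\sum_j\mathbb E|(\mu_s-\mathsf g)(\varphi_j)|\,ds\ge\frac\epsilon\eta\big(1-C\eta^{1/4}\big)-C\Big(\delta+\frac1N\Big).\tag{B.1}
$$

By (A.5), at a cost $C\delta$ we may replace $(\mu_s-\mathsf g)(\varphi_j)$ by $(\pi^{(N)}_s-\pi_s)(\varphi_j\circ\Lambda_s^{-1})$. This test function is random, but only through a translation. Write $\varphi_j(x)=\int\hat\varphi_j(\omega)e^{i\omega x}d\omega$. A translation changes only the phase, so
$$
\begin{aligned}
\mathbb E|(\pi^{(N)}_s-\pi_s)(\varphi_j\circ\Lambda_s^{-1})|
&\le\int|\hat\varphi_j(\omega)|\;\mathbb E\big|(\pi^{(N)}_s-\pi_s)(e^{i\omega x/\sigma_\infty})\big|\,d\omega\\
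&\le\frac2{\sigma_\infty}\,d_1(\pi^{(N)}_s,\pi_s)\int|\omega\hat\varphi_j(\omega)|\,d\omega .
\end{aligned}
$$
If $C\eta^{1/4}\le1/2$, the claim follows from (B.1). Otherwise $\epsilon/\eta\le C'\epsilon\le C'\delta$, and the claimed lower bound is nonpositive once its constant $C$ is large enough. ∎

## Appendix C. Proof of Proposition 2

Constants may now depend on $T$.

**Step 1: uniqueness.** Suppose $\rho\in\mathcal K$ has the form (8). For any density $\tilde\rho\in\mathcal K$, direct substitution gives
$$
\mathcal F_T(\tilde\rho)-\mathcal F_T(\rho)=T\,\mathrm{KL}(\tilde\rho\,\|\,\rho)+\tfrac k2\big(1-\tilde\rho(x^2)\big).
$$
So $\rho$ is the unique minimizer, and at most one density in $\mathcal K$ has the form (8). It is not Gaussian, because $v$ is not affine. Existence will follow from Step 3, since sequences as in (ii) exist for every $T$.

**Step 2: the limit equation.** Index the sequence by $j$. Then $\delta\to0$, $\eta\to0$ and $\eta/\epsilon\to1+T$. Fix a countable set $\mathcal D\subset C_c^\infty$ that is dense in $C_c^2$. For $f\in\mathcal D$ and rational $\tau>0$, consider
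$$
\int_t^{t+\tau/\epsilon}\eta|e_s|\,ds,\qquad\sup_{s\le\tau/\epsilon}|M_{t+s}-M_t|^2,\qquad\Big|\int_t^{t+\tau/\epsilon}\epsilon\,\Theta_f(\xi_s,y_s)\,ds\Big| .\tag{C.1}
$$
Their long-run averages are at most $C_f\tau(\delta+1/N)$, $C_f\tau/N$ and $C_f(\tau\eta^{1/4}+\eta^{1/2})$, respectively. The second bound uses Doob's inequality. For the third, cut the interval into blocks of length $\ell$ and one remainder, and use Lemma 3. All three bounds tend to zero.

By a diagonal argument there are times $\bar t_j\ge j/\epsilon_j$ with the following property. If $t_j\ge\bar t_j$ and $U_j$ is an independent uniform time in $[0,t_j]$, then each quantity in (C.1), evaluated at $t=U_j$, tends to zero in mean. Fix any such $t_j$ and put $\bar\mu^j_\tau=\mu_{U_j+\tau/\epsilon_j}$.

By (A.7), $\tau\mapsto\bar\mu^j_\tau(f)$ is the sum of a uniformly Lipschitz function and a term that tends to zero, locally uniformly, in probability. The maps $\mu\mapsto\mu(f)$ with $f\in\mathcal D$ generate the topology of the compact set $\mathcal K$. Hence the laws of $\bar\mu^j$ are tight in $C([0,\infty),\mathcal K)$.

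Let $\bar\mu$ be a limit in law along a subsequence. It is stationary, because $\epsilon_jt_j\to\infty$. The map $\mu\mapsto\mu(xv)$ is continuous on $\mathcal K$, because $v$ is bounded. Passing to the limit in (A.7) gives, almost surely and for all $f\in C_c^\infty$,
$$
\frac d{d\tau}\bar\mu_\tau(f)=\bar\mu_\tau(Tf''+\beta_\tau f'),\qquad\beta_\tau(x)=v(x)-\alpha(\tau)-k(\tau)x,\tag{C.2}
$$
where $\alpha(\tau)=\bar\mu_\tau(v)$ and $k(\tau)=T+\bar\mu_\tau(xv)$.

**Step 3: stationary solutions are constant.** Fix a path of $\bar\mu$. Then $\alpha$ and $k$ are bounded continuous functions of $\tau$. We use two standard facts.

- A weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it in space and time, consists of the marginals of a solution of the associated SDE (Trevisan, 2016, Theorem 2.5).
- Suppose a weakly continuous curve of densities with finite second moments solves $\partial_\tau\rho+\partial_x(\rho\vartheta)=0$, with $\vartheta$ and $\rho'/\rho$ bounded in $L^2(\rho_\tau)$ over a time interval. Then $\int\rho\log\rho$ is absolutely continuous there, with derivative $\int\rho'\vartheta$ (Ambrosio et al., 2008, Theorem 8.3.1 and Sections 10.1.2 and 10.4).

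By the first fact, $\bar\mu_\tau$ is the law of a solution of $dY=\beta_\tau(Y)\,d\tau+\sqrt{2T}\,d\tilde B$. The shift argument of Lemma 1, with $h_s=s/\tau$, gives
$$
\bar\mu_\tau(f')=\mathbb E\Big[f(Y_\tau)\,(2T)^{-1/2}\int_0^\tau\big(\dot h_s-\beta_s'(Y_s)h_s\big)\,d\tilde B_s\Big].
$$
Thus $|\bar\mu_\tau(f')|\le C\bar\mu_\tau(f^2)^{1/2}$ for $\tau\in[1,2]$. It follows that $\bar\mu_\tau$ has a bounded, absolutely continuous density $\rho$, with $\rho'/\rho$ bounded in $L^2(\rho)$ uniformly in these $\tau$. In particular, $\mathcal F_T(\bar\mu_\tau)$ is finite.

The second fact now applies with $\vartheta=\beta_\tau-T\rho'/\rho$. Integration by parts gives
$$
\rho(\vartheta)=0,\qquad\rho(x\vartheta)=k\,(1-\rho(x^2)).
$$
Since $v-T\rho'/\rho=\vartheta+\alpha+kx$,
$$
\frac d{d\tau}\mathcal F_T(\bar\mu_\tau)=-\rho\big((\vartheta+\alpha+kx)\vartheta\big)=-\rho(\vartheta^2)-k^2\big(1-\rho(x^2)\big).\tag{C.3}
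$$
Both terms are nonpositive, so $\mathcal F_T(\bar\mu_2)\le\mathcal F_T(\bar\mu_1)$. By stationarity these finite random variables have the same law. They are therefore equal almost surely, and both terms in (C.3) vanish for almost every $\tau\in[1,2]$.

For such $\tau$ we have $T\rho'=\beta_\tau\rho$ almost everywhere, which gives the exponential form in (8). Integrability forces $k\ge0$, because $V$ is Lipschitz. Also $k(1-\rho(x^2))=0$. This proves existence in (i), and shows that
$$
k_T=T+\rho_T(xv).\tag{C.4}
$$
By Step 1, continuity and stationarity, $\bar\mu_0=\rho_T$ almost surely.

Hence $\mathbb E\mathcal W_1(\mu_{U_j},\rho_T)\to0$ for every choice of $t_j\ge\bar t_j$. This is the first limit in (ii). The second follows from (A.5).

**Step 4: the exponent.** By (3) and (A.3), $\frac12\log u_t$ is a martingale plus the time integral of
$$
G_t+\Big(1-\frac2n\Big)\gamma_t+\frac\epsilon n\,\xi_t\cdot\mathbf a_t .
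$$
The proof of Lemma 2 shows that $\mathbb E[u_t+1/u_t]$ grows at most linearly. By Jensen's inequality, $t^{-1}\mathbb E|\log u_t|\to0$.

The time average of the expected second term is $\epsilon(T+o(1))$. For the third, use (A.6), then Lemma 3 for a multiple of $\mu(x(w_y-v))$, and then part (ii). Its expected time average is $\epsilon(\rho_T(xv)+o(1))$. Now (C.4) gives (iii). ∎

## Appendix D. Proof of Proposition 3

(i) Under Assumption III, $-L\le v'<0$ everywhere, so $V$ is strictly concave. Put $v_\pm=v(\pm\infty)$. The function $e^{(V-\alpha x)/T}$ is integrable exactly when $v_+<\alpha<v_-$.

The mean of the normalized density has negative derivative in $\alpha$. As $\alpha\downarrow v_+$, the total mass diverges, while the mass and absolute first moment on each half-line $(-\infty,R]$ stay bounded. So the mean tends to $+\infty$. Likewise it tends to $-\infty$ as $\alpha\uparrow v_-$. Hence $q_T$ exists and is unique. It is smooth in $T$ by the implicit function theorem.

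The function $\psi=\partial_T\log q_T$ equals $-V/T^2$ plus an affine function, so it is strictly convex. It is orthogonal to $1$ and $x$ in $L^2(q_T)$, so it changes sign at least twice. It therefore has the sign of $(x-x_1)(x-x_2)$ for some $x_1<x_2$, and
$$
\frac d{dT}q_T(x^2)=q_T(x^2\psi)=q_T\big((x-x_1)(x-x_2)\psi\big)>0 .
$$

Integration by parts gives $q_T\big(x(v(0)-v(x))\big)=T$. The integrand lies between $c\min\{x^2,|x|\}$ and $Lx^2$. Thus $q_T(x^2)\ge T/L$, and $q_T(|x|)\to0$ as $T\to0$. Every log-concave law satisfies $q(x^2)\le Cq(|x|)^2$ with a universal constant (Borell's lemma). So the variance also tends to zero.

For $T\le T_c$, the density $q_T$ belongs to $\mathcal K$ and has the form (8) with $k=0$. Hence $\rho_T=q_T$. For $T>T_c$, the value $k_T=0$ would give $\rho_T=q_T\notin\mathcal K$. Hence $k_T>0$ and $\rho_T(x^2)=1$.

(ii) The sum in the statement equals $n/N-\mu_t(x^21_{\{|x|\le R\}})$. The last functional is bounded on $\mathcal K$ and continuous at $\rho_T$. Apply Proposition 2(ii), let $R\to\infty$, and use $1-\rho_T(x^2)=\theta(T)$.

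(iii) For $T\ge T_c$, the claim follows from (ii) along a diagonal sequence, because
$$
(\xi_t^{[1]})^2/N\le R^2/N+\mu_t(x^21_{\{|x|>R\}}).
$$
Suppose now that $T<T_c$, and write $\theta=\theta(T)>0$.

**Step 1: the limit $\epsilon\to0$.** Fix $N$, and put $\mathcal V(\xi)=\sum_iV(\xi^i)$. The terms of (A.4) that contain $\gamma_t$ have generator $\gamma_t\Delta_{\mathbb S}$, and $\Pi v(\xi)=\nabla_{\mathbb S}\mathcal V$. Define
$$
\mathcal A=T\Delta_{\mathbb S}+\nabla_{\mathbb S}\mathcal V\cdot\nabla_{\mathbb S}.
$$
Let $P_\epsilon$ be any limit point, as $t\to\infty$, of the time-averaged laws of $\xi$. For smooth $F$ on $\mathbb S$, apply Itô's formula, (A.6), Lemma 2, and Lemma 3 for a multiple of $\nabla_{\mathbb S}F\cdot(w_y-v)(\xi)$. The result is
$$
|P_\epsilon(\mathcal AF)|\le C_{F,N}(\delta+\eta^{1/4})\to0\qquad(\epsilon\to0).
$$

Let $\Gamma_N$ be the probability measure on $\mathbb S$ with density proportional to $e^{\mathcal V/T}$. The operator $\mathcal A$ is elliptic and symmetric in $L^2(\Gamma_N)$, and $\mathbb S$ is compact and connected. So the range of $\mathcal A$ contains every smooth function with $\Gamma_N$-mean zero. Hence $P_\epsilon\to\Gamma_N$ weakly.

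The quantity in (iii) is continuous on $\mathbb S$ and bounded uniformly in $N$. It remains to show that it tends to zero in $\Gamma_N$-probability.

**Step 2: comparison with independent samples.** We adapt the single-large-summand argument of Nagaev (1969). The same mechanism under two constraints appears in Szavits-Nossan et al. (2014) and Chatterjee (2017).

Let $Q=q_T^{\otimes N}$. For $l\ge3$, let $p_l$ be the density of $\sum_{i\le l}(x_i,x_i^2)$ under $Q$. In polar coordinates, $p_3$ is $\pi/\sqrt3$ times an average of $q_T^{\otimes3}$ over a circle. So $p_3$ is bounded.

The measure $\Gamma_N$ is $Q$ conditioned on $\sum_{i\le N}(x_i,x_i^2)=(0,n)$. Both $p_N$ and the conditional law are continuous near this value. Integrating out three coordinates shows that, for every event $E$ determined by the other $N-3$,
$$
\Gamma_N(E)\le\|p_3\|_\infty\,Q(E)/p_N(0,n).
$$

Let $a=\min\{\alpha-v_+,\,v_--\alpha\}/T$, where $\alpha$ is the coefficient in $q_T$. Then $q_T(e^{a'|x|})<\infty$ for every $a'<a$. On one of the two half-lines, $q_T(x)\ge q_T(0)e^{-a|x|}$.

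We use the following local limit theorem. For independent, identically distributed vectors with finite nonsingular covariance, if some partial sum has a bounded density, then the densities of the normalized sums converge uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). For large $N$, it gives
$$
p_n(-x,\,n-x^2)\ge c/N\qquad\text{when }\sqrt{\theta n}\le|x|\le\sqrt{\theta n}+1,
$$
because this point is within $O(\sqrt N)$ of the mean $(0,n(1-\theta))$. Therefore
$$
p_N(0,n)=\int q_T(x)\,p_n(-x,n-x^2)\,dx\ge cN^{-1}e^{-a\sqrt{\theta N}},
$$
and so
$$
\Gamma_N(E)\le CNe^{a\sqrt{\theta N}}\,Q(E).\tag{D.1}
$$

**Step 3: the two largest particles.** Let $\theta_+>\theta$. Markov's inequality gives
$$
Q\big(|x_1|+|x_2|\ge\sqrt{\theta_+N}\big)\le Ce^{-a'\sqrt{\theta_+N}}.
$$
Take $a'$ close to $a$, apply (D.1), and sum over pairs. With $\Gamma_N$-probability tending to one,
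$$
\xi^{[1]}+\xi^{[2]}<\sqrt{\theta_+N}.\tag{D.2}
$$

Next let $0<\theta_-<\theta$, and consider
$$
E=\Big\{\max_{i\le N-3}x_i^2\le\theta_-N,\quad\sum_{i\le N-3}x_i^2\ge n-\sqrt N\Big\}.
$$
Put $h=a'/\sqrt{\theta_-N}$. When $x^2\le\theta_-N$ we have $hx^2\le a'|x|$, and hence
$$
e^{hx^2}\le1+hx^2+\tfrac12h^2x^4e^{a'|x|}.
$$
The exponential Markov inequality gives
$$
Q(E)\le\exp\big(-h(n-\sqrt N)+Nh(1-\theta)+CNh^2\big)\le C\exp\big(-a'\theta\sqrt{N/\theta_-}\big).
$$
Since $\theta/\sqrt{\theta_-}>\sqrt\theta$, (D.1) gives $\Gamma_N(E)\to0$ for $a'$ close to $a$.

By exchangeability, the last three squares sum to more than $\sqrt N$ with $\Gamma_N$-probability at most $3/\sqrt N$. Hence $\xi^{[1]}>\sqrt{\theta_-N}$ with probability tending to one. Combine this with (D.2) and let $\theta_\pm\to\theta$. Then $\xi^{[1]}/\sqrt N\to\sqrt\theta$ and $\xi^{[2]}/\sqrt N\to0$ in probability. ∎
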